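# Limits of Scalable Robust Matrix Recovery: Frank-Wolfe and Proximal Steps Can Undo Each Other

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FW-P and FW-T methods of Mu, Zhang, Wright and Goldfarb solve compressive principal component pursuit by following each Frank-Wolfe step with a proximal step. We show that the two steps can obstruct each other. On a constructed instance with two-sparse noiseless data and no low-rank part, either step of FW-T alone reaches a fixed accuracy in a bounded number of iterations. FW-T itself needs a number proportional to the number of matrix entries. Another constructed instance shows that FW-P can need $\Omega(s)$ iterations for $s$ outliers. These examples attain the radius-dependent bounds of both methods up to constants. A fully observed example refutes the radius-independent bound claimed for FW-T, and we prove a stronger bound after a small change to its line search. Finally, we give a method that uses one rank-one SVD per iteration and has error $O(\|L^\star\|_*^2/k+\|S^\star\|_F^2/k^2)$. This order is optimal among methods that add one to the rank per iteration, apply the sensing projection a bounded number of times per iteration, and satisfy a support condition.

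## 1. Introduction

Let $M\in\mathbb R^{m\times n}$ be the sum of a low-rank matrix $L_0$, a sparse matrix $S_0$ and noise. We observe its orthogonal projection $\mathcal P_Q[M]$ onto a subspace $Q$. Put $l(L,S)=\frac12\|\mathcal P_Q[L+S-M]\|_F^2$. *Compressive principal component pursuit* [2] estimates the two components from the norm constrained problem

$$\min\ l(L,S)\quad\text{s.t.}\quad\|L\|_*\le\tau_L,\ \|S\|_1\le\tau_S,\tag{1.1}$$

or from the penalized problem

$$\min\ f(L,S)=l(L,S)+\lambda_L\|L\|_*+\lambda_S\|S\|_1.\tag{1.2}$$

We write $(L^\star,S^\star)$ for a minimizer and $f^\star$ for the minimum of (1.2). A Frank-Wolfe step handles $L$ with a single singular pair, while a proximal step can change every entry of $S$. *Does a method that takes both steps inherit the strengths of both?*

Mu, Zhang, Wright and Goldfarb [1] proposed two such methods, FW-P for (1.1) and FW-T for (1.2). Their Theorems 3.3 and 4.5 bound the respective errors after $k$ iterations by

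$$\frac{16(\tau_L^2+\tau_S^2)}{k+2}\qquad\text{and}\qquad\frac{16\big((U_L^0)^2+(U_S^0)^2\big)}{k+2}.\tag{1.3}$$

Here $U_L^0=f(0,0)/\lambda_L$ and $U_S^0=f(0,0)/\lambda_S$. Their Theorem 4.5 also claims for FW-T the bound

$$\frac{4(\|L^\star\|_*+r_L^\star)^2+4(\|S^\star\|_1+r_S^\star)^2}{k+2},\tag{1.4}$$

where $r_L^\star,r_S^\star$ are the largest Frobenius norms of $L,S$ on the sublevel set $\{f\le f(0,0)\}$.

The bounds (1.3) give the proximal step no credit, as Garber, Kaplan and Sabach [3] observed. Those authors obtained $O(\min\{\tau_L^2,\tau_S^2\}/k)$ by another method. It needs a loss that is strongly convex in $L+S$, which excludes compressive measurements. Their observation leaves open whether the weakness lies in the analysis of [1] or in its algorithms. We show that it lies in the algorithms.

- **FW-P.** The term $\tau_S^2/k$ is attained even when $\|S^\star\|_F^2=O(\tau_S^2/k)$ (Theorem 3.1). A weaker slowdown occurs for outliers of equal magnitude whenever the diagonal of $\mathcal P_Q$ is at most $1/2$ (Proposition 3.2).
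- **FW-T.** The term $(U_S^0)^2/k$ is attained on two-sparse data of fixed size, although deleting *either* step makes the method fast on that instance (Theorem 4.2).
- **The bound (1.4).** It is false, even with full observation (Theorem 4.3). Adding the origin to the line search gives $O((\|L^\star\|_*^2+\|S^\star\|_F^2)/k)$ on every instance (Theorem 4.4).
- **The best rate.** The sparse term can be reduced to $\|S^\star\|_F^2/k^2$. Neither term can then be improved within the class of methods in Section 5.

Theorems 3.1 and 4.2 use specially designed subspaces and an inactive low-rank block.

The classical Frank-Wolfe lower bounds count atoms [6, 7] or exploit zigzagging [8]. Neither argument alone controls a method that also takes full proximal steps. Recent examples show that distant vertices can slow exact line search [9], and that a Frank-Wolfe step can move away from the minimizer [10]. These examples also concern Frank-Wolfe alone. As $\lambda_S\to0$, the Frank-Wolfe step of FW-T on $S$ becomes a form of matching pursuit. Matching pursuit over a normalized dictionary has a dimension-free rate [11], and so does the proximal gradient method [12]. To our knowledge, Theorem 4.2 is the first example in which alternating a greedy step and a proximal step loses every such rate.

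Section 2 recalls the methods and explains how we build instances. Sections 3 and 4 treat FW-P and FW-T. Section 5 gives the optimal method, and Section 6 lists what remains open.

## 2. Preliminaries

### 2.1. The two hybrid methods

Write $G=\mathcal P_Q[L+S-M]$ for the gradient of $l$ in either block and $\mathcal T_\lambda$ for entrywise soft-thresholding. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm.

Both methods start at zero. At iteration $k$ they compute a rank-one minimizer $D_L^k$ of $\langle G^k,\cdot\rangle$ over the unit nuclear norm ball. They also compute a signed coordinate matrix $D_S^k$ minimizing it over the unit $\ell_1$ ball. Our results hold however ties are broken.

**FW-P** takes $\gamma_k=2/(k+2)$ and sets

$$L^{k+1}=L^{k+1/2}=(1-\gamma_k)L^k+\gamma_k\tau_LD_L^k,\qquad S^{k+1/2}=(1-\gamma_k)S^k+\gamma_k\tau_SD_S^k.$$

Then $S^{k+1}$ is the projection of $S^{k+1/2}-G^{k+1/2}$ onto $\{\|S\|_1\le\tau_S\}$. For a point outside this ball, the projection is $\mathcal T_\mu$, with $\mu>0$ chosen to give $\ell_1$ norm $\tau_S$.

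**FW-T** works with $x=(L,S,t_L,t_S)$, where $\|L\|_*\le t_L$ and $\|S\|_1\le t_S$. Its objective is $g(x)=l(L,S)+\lambda_Lt_L+\lambda_St_S\ge f(L,S)$. An iteration has three parts.

1. Put $U_L^k=g(x^k)/\lambda_L$. Let $v_L^k=U_L^k(D_L^k,1)$ if $\|G^k\|>\lambda_L$, and $v_L^k=0$ otherwise. Define $U_S^k,v_S^k$ likewise, using $\|G^k\|_\infty$ and $\lambda_S$.
2. Let $x^{k+1/2}$ minimize $g$ subject to
$$(L,t_L)\in\operatorname{conv}\{(L^k,t_L^k),v_L^k\},\qquad(S,t_S)\in\operatorname{conv}\{(S^k,t_S^k),v_S^k\}.\tag{2.1}$$
3. Keep $(L,t_L)$. Set $S^{k+1}=\mathcal T_{\lambda_S}[S^{k+1/2}-G^{k+1/2}]$ and $t_S^{k+1}=\|S^{k+1}\|_1$.

**Lemma 2.1.** *FW-T satisfies*

$$g(x^k)-g(x^{k+1/2})\ge\tfrac12\|G^{k+1/2}-G^k\|_F^2,\qquad g(x^{k+1/2})-g(x^{k+1})\ge\tfrac12\|S^{k+1}-S^{k+1/2}\|_F^2.$$

*This remains true if (2.1) is enlarged to any convex set of feasible points.*

*Proof.* Let primes denote step $k+1/2$. We have
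$$g(x^k)=g(x')+\langle\nabla g(x'),x^k-x'\rangle+\tfrac12\|G^k-G'\|_F^2,$$
and the middle term is nonnegative by optimality of $x'$. Next, $S^{k+1}$ minimizes the 1-strongly convex function
$$l(L',S')+\langle G',S-S'\rangle+\tfrac12\|S-S'\|_F^2+\lambda_Lt_L'+\lambda_S\|S\|_1.$$
This function is at most $g(x')$ at $S'$ and at least $g(x^{k+1})$ at $S^{k+1}$. ∎

Expanding $l$ about a minimizer of (1.2) gives

$$f(L,S)-f^\star=\tfrac12\|G-G^\star\|_F^2+\big[\langle G^\star,L\rangle+\lambda_L\|L\|_*\big]+\big[\langle G^\star,S\rangle+\lambda_S\|S\|_1\big].\tag{2.2}$$

The optimality conditions say that $\|G^\star\|\le\lambda_L$, that $\|G^\star\|_\infty\le\lambda_S$, and that both brackets vanish at $(L^\star,S^\star)$. Hence the brackets are nonnegative, and $f(0,0)-f^\star=\frac12\|\mathcal P_Q[L^\star+S^\star]\|_F^2$.

We also use [12, Theorem 3.1] in the following form. If $L^\star=0$, then repeating only the projection or thresholding step from zero gives error at most $\|S^\star\|_F^2/(2k)$.

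### 2.2. Building instances

Assign a vector $a_i\in\mathbb R^p$, called a *column*, to each matrix entry $i$, so that $\sum_i a_ia_i^\top=I$. Unused entries get zero columns. Let $\mathcal A[X]=\sum_iX_ia_i$. Then $\mathcal A^*\mathcal A$ is an orthogonal projection, which we take as $\mathcal P_Q$. With $b=\mathcal A[M]$ and $r=b-\mathcal A[L+S]$,

$$l=\tfrac12\|r\|^2,\qquad G_i=-\langle a_i,r\rangle.$$

We call $\langle a_i,r\rangle$ the *correlation* of $a_i$. *Splitting* a column $a$ into $J$ copies of $a/\sqrt J$ preserves $\sum_i a_ia_i^\top$.

By Lemma 2.1, FW-T keeps $\|G\|_F=\|r\|\le\|b\|$. An entry with $\|a_i\|\le\lambda_S/\|b\|$ therefore stays zero, and we call its column *dormant*. Similarly, $L$ stays zero if $\lambda_L\ge\|b\|$.

In that case, suppose $v_S^k\ne0$ and let $a=\mathcal A[D_S^k]$ and $U=U_S^k$. Moving a fraction $\alpha/U$ toward $v_S^k$ changes $r$ to $r-\alpha d$, where $d=a-\mathcal A[S^k]/U$. The line search chooses

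$$\alpha=\frac{\langle r,d\rangle-\lambda_S(1-t_S^k/U)}{\|d\|^2}\tag{2.3}$$

whenever this number lies in $[0,U]$. Since $U=t_S^k+\|r\|^2/(2\lambda_S)$ and $\|\mathcal A[S^k]\|\le2\|b\|$,

$$0\le t_S^k\le U,\qquad\|d-a\|\le4\lambda_S\|b\|/\|r\|^2.\tag{2.4}$$

## 3. Limits of FW-P for the Norm Constrained Problem

### 3.1. One iteration per outlier

The projection step is meant to avoid finding outliers one at a time. In our example, two columns take turns attracting the Frank-Wolfe step. They hold almost all of the $\ell_1$ budget, and each projection releases only a bounded amount of it.

**Theorem 3.1.** *Let $K\ge2$ and $N=8K$. There is a $2N\times2N$ instance of (1.1) with $M=S_0$, $\tau_L=0$ and $\tau_S=\|S_0\|_1=N+4$ whose unique solution is $(0,S_0)$. The matrix $S_0$ has $N+1$ nonzero entries and $\|S_0\|_F^2=N+16$. FW-P satisfies*

$$l(L^k,S^k)\ge\frac N{10}\ge\frac{\tau_S^2}{125K}\qquad(1\le k\le K).$$

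*The projection step alone has error at most $N/k$.*

*Proof.* Let $e_1,\dots,e_N,w$ be orthonormal. Put $y=N^{-1/2}\sum_ie_i$, $\kappa=(1+\frac1{2N})^{-1/2}$ and $\nu=\kappa/\sqrt N$. Take the columns

$$a_i=e_i-(1-\kappa)y/\sqrt N\quad(1\le i\le N),\qquad a_\pm=(\nu y\pm w)/2,$$

and $2N^2$ short columns equal to $w/(2N)$. Their outer products sum to $I$ because $\kappa^2+\nu^2/2=1$. Let $S_0$ equal $1$ on each $a_i$ and $4$ on $a_+$. Then $b=\nu(N+2)y+2w$.

The vector $y/\nu+w$ has inner product $1$ with $a_1,\dots,a_N,a_+$, and inner product in $[0,1)$ with every other column. Its inner product with $b$ is $\tau_S$. Any feasible solution of $\mathcal A[S]=b$ is thus supported on those $N+1$ independent columns, which proves uniqueness.

Call $S$ *balanced* if it has nonnegative values $\omega/N$ on each $a_i$ and $p_\pm$ on $a_\pm$, vanishes elsewhere, and satisfies $\omega+p_++p_-=\tau_S$. For such $S$, put
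$$u=1-(p_+-p_-)/4,\qquad h=\kappa^2(1-\omega/N)/2.$$
Then $r=\frac\nu2(N-\omega)y+2uw$. The correlations are $h$ for $a_i$, $h/2\pm u$ for $a_\pm$, and $u/N$ for the short columns.

We prove by induction, for $0\le k<K$, that $S^{k+1/2}$ and $S^{k+1}$ are balanced and that

$$\gamma_k\frac N{16}\le|u^{k+1/2}|\le\gamma_k\Big(\frac N4+2\Big),\qquad u^{k+1}=\frac{u^{k+1/2}}2,\qquad\omega^{k+1}\le\frac{k+1}2.\tag{3.1}$$

*Frank-Wolfe step.* At $k=0$ the correlations are $h_0=\kappa^2(1+2/N)<2$, $h_0/2\pm1$ and $1/N$. The oracle selects $a_+$, so $\omega^{1/2}=0$ and $u^{1/2}=-N/4$.

For $k\ge1$, induction gives $|u^k|\ge N/(16(k+1))\ge\frac12$ and $0<h<\frac12$. The oracle selects $+a_+$ if $u^k>0$ and $+a_-$ if $u^k<0$. These vertices have $u=-N/4$ and $u=N/4+2$ respectively, opposite in sign to $u^k$. Since $(1-\gamma_k)\gamma_{k-1}\le\gamma_k$, we have $(1-\gamma_k)|u^k|\le\gamma_k(N/8+1)$. The first part of (3.1) follows because $N\ge16$. This step does not increase $\omega$.

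*Projection step.* Add the correlations at $S^{k+1/2}$ to its entries. Subtract $\mu=h(N+1)/(N+2)$ from the entries on $a_i,a_\pm$, and set the others to zero. The sum remains $\tau_S$, the value of $u$ halves, and $\omega$ increases by $Nh/(N+2)\le\frac12$.

The new $p_\pm$ are nonnegative, because
$$|p_+-p_-|\le N/2+8\le\tau_S-N/16\le p_++p_-.$$
Moreover,
$$\mu\ge\tfrac12\cdot\tfrac{32}{33}\cdot\tfrac{15}{16}\cdot\tfrac{17}{18}>\tfrac38\ge|u^{k+1/2}|/N.$$
The operation just described is therefore $\mathcal T_\mu$, and hence is the projection. This proves (3.1).

Finally, $l\ge\kappa^2N(15/16)^2/8\ge N/10$ and $\tau_S\le5N/4$. The last assertion follows from $\|S_0\|_F^2\le2N$. ∎

### 3.2. Incoherent measurements

A weaker obstruction needs no special design. The Frank-Wolfe step puts a spike into $S$, and the gradient step removes only the part of it that lies in $Q$. Write $\mathcal P_\perp=I-\mathcal P_Q$.

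**Proposition 3.2.** *Suppose $\|\mathcal P_Q[E]\|_F^2\le\frac12$ for every coordinate matrix $E$. Let $M=L_0+S_0$, where $S_0$ has $s\ge400$ nonzero entries, all $\pm1$, and let $\tau_S=s$. For any $\tau_L$, the errors $\varepsilon_k=\|L^k-L_0\|_F+\|S^k-S_0\|_F$ of FW-P satisfy*

$$\max\{\varepsilon_k,\varepsilon_{k+1}\}>\frac{s}{10(k+2)}\qquad(1\le k\le s/10-2).$$

*Proof.* Put $h=\gamma_ks\ge20$, and suppose both errors are at most $h/20$. The matrix being projected is $X=S_0+h\mathcal P_\perp[D_S^k]+R$, where
$$R=\mathcal P_\perp[(1-\gamma_k)(S^k-S_0)-\gamma_kS_0]-\mathcal P_Q[L^{k+1}-L_0],\qquad\|R\|_F\le3h/20.$$
At the selected entry, $X$ differs from $S_0$ by at least $7h/20$. The projection must therefore use a threshold $\mu\ge6h/20\ge1+h/4$. Using $(z-h/4)_+\le z^2/h$ entrywise, we get
$$s=\|\mathcal T_\mu[X]\|_1\le\|X-S_0\|_F^2/h\le(23/20)^2\gamma_ks.$$
This is impossible because $\gamma_k\le2/3$. ∎

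*Remark 1.* The hypothesis on $Q$ holds with high probability for a large uniformly random subspace of dimension at most $mn/4$. Keeping the error below $\|S_0\|_F=\sqrt s$ takes $\Omega(\sqrt s)$ iterations. This is $\Omega(n)$ when a constant fraction of an $n\times n$ matrix is corrupted.

## 4. Limits of FW-T for the Penalized Problem

### 4.1. Two fast steps with a slow combination

The construction has three stages. First, thresholding leaves a residual of constant size on which every correlation is small. Next, the line search takes a very long step along a very short column, creating error in a new direction. Finally, two *guard* columns prevent the short column from being selected again.

The first stage takes place in $\mathbb R^5$. Let $\theta=1/32$ and

$$\xi_1=(2,0,1,0,-1),\qquad\xi_2=\theta e_2,\qquad\xi_3=\theta^2e_3,$$
$$\rho_1=\theta(1,1,0,0,0),\qquad\rho_2=\theta^2(0,2,1,2,0),\qquad\rho_3=\theta^3(0,1,2,-1,2),$$
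$$a_1=(e_2+e_4)/16,\qquad a_2=\xi_1/8,\qquad a_3=5e_1/16,\qquad b=\rho_0=112a_1+8a_2.$$

Then $\|b\|^2=104$, and direct calculation gives this table.

| $r$ | $16(\langle a_i,r\rangle)_{i=1}^3$ | best column | $r$ minus its projection on that column |
|---|---|---|---|
| $\rho_0$ | $(14,12,10)$ | $a_1$ | $\xi_1$ |
| $\rho_1$ | $\theta(1,4,5)$ | $a_3$ | $\xi_2$ |
| $\rho_2$ | $\theta^2(4,2,0)$ | $a_1$ | $\xi_3$ |
| $\rho_3$ | $(0,0,0)$ | none | not used |
| $\xi_1$ | $(0,12,10)$ | $a_2$ | $0$ |

Greedy steps alone give $\rho_0\to\xi_1\to0$. The next lemma supplies columns that make thresholding send $\xi_j$ to $\rho_j$.

**Lemma 4.1.** *Let $s_j=\xi_1+\dots+\xi_j$. There are $c_1,\dots,c_{10}\in\mathbb R^5$ and $\kappa_1,\dots,\kappa_{10}>0$ such that $W=I-\sum_{i=1}^3a_ia_i^\top-\sum_{i=1}^{10}c_ic_i^\top$ is positive definite and*

$$W\xi_j+\sum_i\kappa_ic_i=\rho_j,\qquad\langle c_i,s_j\rangle>j\kappa_i\qquad(1\le i\le10,\ 1\le j\le3).$$

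*Proof.* We construct $W$ first. Let $X=[\xi_1\ \xi_2\ \xi_3]$, $Y=[\rho_1\ \rho_2\ \rho_3]$ and $\Theta=\operatorname{diag}(1,\theta,\theta^2)$. Then

$$X^\top Y=\theta\,\Theta\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix}\Theta,\qquad Y^\top Y=\theta^2\,\Theta\begin{pmatrix}2&2&1\\2&9&2\\1&2&10\end{pmatrix}\Theta.$$

Thus $X^\top Y\succ0$, and $Y(X^\top Y)^{-1}Y^\top$ has trace $29\theta/2$.

Choose $v$ with $X^\top v=\mathbf 1$ and set $Y_\epsilon=Y-\epsilon v\mathbf 1^\top$. For small $\epsilon>0$, the matrix $X^\top Y_\epsilon=X^\top Y-\epsilon\mathbf 1\mathbf 1^\top$ is symmetric and positive definite. With $\Pi$ the projection onto $\operatorname{range}(X)^\perp$, define
$$W=Y_\epsilon(X^\top Y_\epsilon)^{-1}Y_\epsilon^\top+\theta\Pi.$$
Then $W\xi_j=\rho_j-\epsilon v$. A null vector of $W$ would have the form $Xz$ with $Y_\epsilon^\top Xz=0$, so $W\succ0$. Also $\|W\|\le31\theta/2+o(1)<1/2$ as $\epsilon\to0$.

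Since $\langle v,s_j\rangle=j>0$, we can fix a basis $c_1,\dots,c_5$, independent of $\epsilon$, with three properties:

- its sum is a positive multiple of $v$;
- all $\langle c_i,s_j\rangle$ are positive;
- $\sum_{i\le5}\|c_i\|^2\le1/20$.

For instance, take a small multiple of the vertices of a small regular simplex centered at $v$ in $v+v^\perp$.

As $\sum_i\|a_i\|^2=51/256<1/5$, the matrix
$$\Gamma=I-W-\sum_{i\le3}a_ia_i^\top-\sum_{i\le5}c_ic_i^\top$$
satisfies $I/4\preceq\Gamma\preceq I$. Take an orthonormal basis $o_6,\dots,o_{10}$ whose members have equal positive inner products with $\Gamma^{1/2}\xi_1$, and set $c_i=\Gamma^{1/2}o_i$. Now $W$ has the stated form. For $i\ge6$,
$$\langle c_i,s_j\rangle\ge\sqrt{6/20}-2\theta>0.4.$$

Put $\kappa_i=\epsilon^2$ for $i\ge6$, and solve $\sum_i\kappa_ic_i=\epsilon v$ for $\kappa_1,\dots,\kappa_5$. Each of these is a fixed positive multiple of $\epsilon$ plus $O(\epsilon^2)$. All requirements hold for small $\epsilon$. ∎

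**Theorem 4.2.** *There are absolute constants $c,C>0$ with the following property. For every sufficiently small $\lambda>0$ there is an instance of (1.2) with $mn\le C/\lambda^2$, $\lambda_L=11$, $\lambda_S=\lambda$ and $f(0,0)=52$, in which the only nonzero entries of $M$ are $112$ and $8$. On it, the error $f(L^k,S^k)-f^\star$ is*

1. *at least $c$ for all $k\le c/\lambda^2$, for FW-T;*
2. *at most $C\lambda$ for all $k\ge2$, if the thresholding step is deleted;*
3. *at most $7200/k$ for all $k\ge1$, if the Frank-Wolfe step is deleted.*

*Proof.* Extend $\mathbb R^5$ by orthonormal vectors $z,w$, and put $y=\rho_3/\|\rho_3\|$. We will fix a large constant $A$, then a large constant $B$, and then take $\lambda$ small. Use these columns:

- $a_1,a_2,a_3$;
- *spread* columns, obtained by splitting each $c_i$ into $N_i=\lceil\kappa_i^2/\lambda^2\rceil$ copies;
- the *trap* $a_0=A\lambda(y+z)$;
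- the *guards* $a_\pm=B\lambda z\pm w/2$.

The identity minus the sum of their outer products tends to $W+zz^\top+\frac12ww^\top\succ0$ as $\lambda\to0$. For small $\lambda$, this difference is a sum of seven outer products of vectors of norm at most one. Split each of these vectors into $\lceil104/\lambda^2\rceil$ dormant columns. There are $O(\lambda^{-2})$ columns in total.

Let $M$ equal $112$ on $a_1$ and $8$ on $a_2$. Since $\lambda_L>\|b\|$, we have $L^k=L^\star=0$. Also $\lambda\|S^\star\|_1\le f^\star\le120\lambda$, which gives assertion 3.

Below, the constants in $O(\cdot)$ do not depend on $A,B,\lambda$. The estimates hold once $\lambda$ is small in terms of $A$ and $B$.

**The first three iterations.** We claim that for $j=1,2,3$,
$$r^{j-1/2}=\xi_j+O(\lambda),\qquad r^j=\rho_j+O(\lambda).$$
We also claim that each copy of $c_i$ has coefficient $(\langle c_i,s_j\rangle-j\kappa_i+O(\lambda))/\sqrt{N_i}$ in $S^j$.

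At $r^{j-1}=\rho_{j-1}+O(\lambda)$, the correlations of all columns other than $a_1,a_2,a_3$ tend to zero with $\lambda$. The oracle therefore selects the column in the table. By (2.3) and (2.4), the new residual is $\xi_j+O(\lambda)$. Here $\alpha=O(1)$ and $1/U=O(\lambda)$, so the other coefficients are multiplied by $1-O(\lambda)$.

Just before thresholding, a copy of $c_i$ has value
$$\big(\langle c_i,s_j\rangle-(j-1)\kappa_i+O(\lambda)\big)/\sqrt{N_i}.$$
Since $\lambda\sqrt{N_i}=\kappa_i+O(\lambda)$, Lemma 4.1 shows that this value exceeds $\lambda$. Thresholding lowers it by exactly $\lambda$, which proves the claim about coefficients.

Together, the copies of $c_i$ change the residual by $-c_i(\langle c_i,\xi_j\rangle-\kappa_i)+O(\lambda)$. Every other entry changes by its correlation, up to an error of at most $\lambda$. So $a_i$ contributes $-a_i\langle a_i,\xi_j\rangle+O(\lambda)$ for $i=1,2,3$. The guards contribute $O(\lambda)$, and the trap contributes $O(A^2\lambda^2)=O(\lambda)$. Hence
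$$r^j=W\xi_j+\sum_i\kappa_ic_i+O(\lambda)=\rho_j+O(\lambda).$$

If thresholding is deleted, the first and last rows of the table give $r^2=O(\lambda)$ and $t_S^2=O(1)$. Then $g(x^2)=O(\lambda)$, and assertion 2 follows by monotonicity.

**The long step.** At $r^3$, the trap has correlation $A\lambda\|\rho_3\|+O(\lambda)$. Every other correlation is $O(\lambda)$. Indeed, $a_1,a_2,a_3,a_\pm$ are orthogonal to $\rho_3$, and the remaining columns have norm $O(\lambda)$.

For large $A$ the oracle thus selects the trap, and $d=A\lambda(y+z+O(1/A))$. Formula (2.3) gives
$$\alpha=\frac{\|\rho_3\|+O(1/A)}{2A\lambda}.$$
This lies in $[0,U]$ for large $A$, since $U\ge\|\rho_3\|^2/(4\lambda)$. It follows that $\langle r^{7/2},z\rangle=-\frac12\|\rho_3\|+O(1/A)$. Put $\zeta=\|\rho_3\|/5$, and fix $A$ so that $|\langle r^{7/2},z\rangle|\ge2\zeta$.

**The stall.** Fix $B$ so that $B\zeta\lambda$ exceeds both $\lambda$ and $\|a\|\|b\|$ for every trap, spread or dormant column $a$.

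Suppose $|\langle r^j,z\rangle|\ge\zeta$. One guard then has correlation at least $B\zeta\lambda$ in magnitude. Thus $v_S^j\ne0$, and up to sign the selected column is one of $a_1,a_2,a_3,a_\pm$. Each of these has norm at least $\sqrt2/16$ and $z$-component at most $B\lambda$. By (2.4), there is a constant $C_1$ such that $|\langle d,z\rangle|\le C_1\lambda\|d\|$. Consequently,
$$|\langle r^{j+1/2}-r^j,z\rangle|\le C_1\lambda\|G^{j+1/2}-G^j\|_F.$$

Only the trap and guards are both nondormant and nonorthogonal to $z$. After increasing $C_1$, every thresholding step therefore satisfies
$$|\langle r^{j+1}-r^{j+1/2},z\rangle|\le C_1\lambda\|S^{j+1}-S^{j+1/2}\|_F.$$

By Lemma 2.1, the squares of the Frobenius norms in these two displays sum to at most $104$ over the whole run. If $|\langle r^j,z\rangle|\ge\zeta$ for $4\le j<k$, the Cauchy–Schwarz inequality gives
$$|\langle r^k-r^{7/2},z\rangle|\le C_1\lambda\sqrt{208k}.$$
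By induction, $|\langle r^k,z\rangle|\ge\zeta$ for $4\le k\le\zeta^2/(208C_1^2\lambda^2)$. The earlier residuals also have norm at least $\zeta$. Throughout this range the error is at least $\zeta^2/2-120\lambda\ge\zeta^2/4$. ∎

*Remark 2.* Here $U_S^0=52/\lambda$, so the second bound in (1.3) is attained up to a constant at $k=\lfloor c/\lambda^2\rfloor$. The Frank-Wolfe gap dominates the error, so the $O(((U_L^0)^2+(U_S^0)^2)/k)$ bound on the best gap in [1, Theorem 4.6] is attained too. No error bound for FW-T that depends only on $k$ and the norms of the data and solution can tend to zero. We have not optimized the constants; $\zeta^2/4$ is about $10^{-10}$.

### 4.2. A counterexample to the sublevel-set bound

The proof of (1.4) in [1] shortens $v_L^k$ and $v_S^k$ to the size of the solution, and treats a step toward the shortened points as feasible for (2.1). That step lies in a triangle with a vertex at the origin, but generally not on the segment searched. The gap cannot be filled: weak noise can keep FW-T from ever stepping toward the origin for arbitrarily many iterations.

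**Theorem 4.3.** *Let $Z$ have exactly $N\ge256$ singular values above $3$, with*
$$\sum_i(\sigma_i(Z)-3)_+\le\tfrac14,\qquad\|Z\|_\infty\le\tfrac14.$$
*Let $J$ be the $2\times2$ matrix of ones. Observe $M=\operatorname{diag}(2J,Z)$ fully, and take $\lambda_L=3$, $\lambda_S=1$. Then $\|L^\star\|_*\le\frac14$, $\|S^\star\|_1=4$ and $r_L^\star,r_S^\star\le9$, but FW-T satisfies*
$$f(L^k,S^k)-f^\star\ge\tfrac12\qquad(1\le k\le N-144).$$

*Proof.* Obtain $Z_+$ from $Z$ by replacing each singular value $\sigma$ with $(\sigma-3)_+$. The pair $L^\star=\operatorname{diag}(0,Z_+)$, $S^\star=\operatorname{diag}(J,0)$ has $G^\star=\operatorname{diag}(-J,Z_+-Z)$ and satisfies the optimality conditions.

Let subscripts $11$ and $22$ denote diagonal blocks, padded with zeros. Outside the first block, $G^\star$ has entries of magnitude at most $\frac12$. Since $\|J\|=2$ and $\|L\|_*\ge\|L_{11}\|_*+\|L_{22}\|_*$, identity (2.2) gives

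$$f(L,S)-f^\star\ge\tfrac12\|X-X^\star\|_F^2+\|L_{11}\|_*+\tfrac12\|S-S_{11}\|_1,\qquad X=L+S.\tag{4.1}$$

In particular, the minimizer is unique.

On the initial sublevel set, the left side is at most $\frac12\|X^\star\|_F^2\le65/32$. Thus $X$ and $E=L_{11}-(S-S_{11})$ both have Frobenius norm at most $4.1$. Since $L=X-X_{11}+E$ and $S=X_{11}-E$, both radii are at most $9$.

The first iteration selects $D_L^0=\operatorname{diag}(J/2,0)$ and one entry of the first block. Its line search minimizes
$$\tfrac12(2-\alpha/2-\beta)^2+\tfrac32(2-\alpha/2)^2+3\alpha+\beta.$$
The minimizer is $\alpha=\beta=2/3$, so $L^1=\operatorname{diag}(J/3,0)$.

For $k\ge1$, full observation gives $S^k=\mathcal T_1[M-L^k]$ and $\|G^k\|_\infty\le1$. Suppose $L^k$ is block diagonal and $k\le N-145$. An entry of $S^k_{22}$ is nonzero only where $L^k$ has magnitude above $3/4$. There are at most $144$ such entries, since $\|L^k\|_F\le9$. Hence $(L^k+S^k)_{22}$ has rank at most $k+144<N$, and
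$$\|G^k_{22}\|\ge\sigma_N(Z)>3,\qquad\|G^k_{11}\|\le2.$$
It follows that $v_L^k\ne0$ and that $D_L^k$ is supported on the second block. So $L^{k+1}$ is block diagonal as well.

Let $\eta_j$ be the fraction moved toward $v_L^j$, and put $\pi_k=\prod_{j=1}^{k-1}(1-\eta_j)$. Since $U_L^j\ge f^\star/3$, for $1\le k\le N-144$ we obtain
$$\|L^k_{11}\|_*=\tfrac23\pi_k,\qquad3t_L^k\ge(1-\pi_k)f^\star.$$

On the other hand, $g(x^k)\le\frac12\|M\|_F^2$ implies $3t_L^k\le\langle M,X^k\rangle\le4.1\|M\|_F$. We also have $\|M\|_F\ge48$, and therefore $f^\star\ge0.49\|M\|_F^2$. These inequalities give $\pi_k\ge3/4$, and (4.1) finishes the proof. ∎

*Remark 3.* Take $Z=(3+\frac1{4N})H/\sqrt N$, where $H$ is a Hadamard matrix of order $N$. For $N=4096$ and $k=3952$, the claimed bound (1.4) is below $1019/3954<0.26$, while the error is at least $0.5$. Letting $N$ grow shows that no change of constant rescues (1.4).

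### 4.3. Adding the origin

Harchaoui, Juditsky and Nemirovski [4] search over a triangle containing the origin and obtain a bound in terms of a sublevel-set radius. In our setting, that search gives more. The sublevel set disappears from the bound, and thresholding replaces $\|S^\star\|_1$ by $\|S^\star\|_F$.

**Theorem 4.4.** *Add the origin to both convex hulls in (2.1). On every instance of (1.2), the resulting method satisfies*
$$g(x^k)-f^\star\le\frac{16\|L^\star\|_*^2+4\|S^\star\|_F^2}{k+2}.$$

*Proof.* Put $t=\|L^\star\|_*$, $R=\|S^\star\|_F$ and $\Delta_k=g(x^k)-f^\star$. We may assume $\Delta_k>0$. Let primes denote step $k+1/2$. Convexity of $l$ gives

$$g(x')-f^\star\le\big[\langle G',L'-L^\star\rangle+\lambda_L(t_L'-t)\big]+\big[\langle G',S'\rangle+\lambda_St_S'\big]+\big[-\langle G',S^\star\rangle-\lambda_S\|S^\star\|_1\big].$$

Since $t\le U_L^k$, the point $(V,\tau)=(t/U_L^k)v_L^k$ lies in the first triangle. It minimizes $\langle G^k,V\rangle+\lambda_L\tau$ over $\|V\|_*\le\tau\le t$. This fact and the optimality of $x'$ give
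$$\langle G^k,V-L^\star\rangle+\lambda_L(\tau-t)\le0,\qquad\langle G',L'-V\rangle+\lambda_L(t_L'-\tau)\le0.$$
The first bracket is therefore at most $\langle G'-G^k,V-L^\star\rangle\le2t\|G'-G^k\|_F$.

The second bracket is nonpositive, because the second triangle contains the origin. The third is at most $R\|S^{k+1}-S'\|_F$, because $\|S'-G'-S^{k+1}\|_\infty\le\lambda_S$.

Lemma 2.1 and the Cauchy–Schwarz inequality now yield
$$\Delta_{k+1}^2\le C(\Delta_k-\Delta_{k+1}),\qquad C=8t^2+2R^2.$$
By (2.2), $\Delta_0\le t^2+R^2\le C$. If $\Delta_{k+1}>2C/(k+3)$, the recurrence gives
$$\Delta_k>\frac{2C(k+5)}{(k+3)^2}\ge\frac{2C}{k+2}.$$
The result follows by induction. ∎

## 5. An Optimal Hybrid Method

### 5.1. The method and its convergence

We combine three known ideas. We eliminate $S$ to obtain a Huber loss, as in [16]. We shrink $L$ before a greedy rank-one step, as in relaxed greedy and generalized conditional gradient methods [5, 15]. We apply Nesterov's acceleration [13] to an auxiliary variable $Z\in Q^\perp$, which represents the unobserved part of $S$. No radius or line search is needed.

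**Algorithm 1.** Start from $L^0=Z^0=Y^0=0$. For $k=0,1,\dots$, with $\gamma=2/(k+2)$:

1. Set $\tilde L=(1-\gamma)L^k$ and $\tilde Z=(1-\gamma)Z^k+\gamma Y^k$.
2. Set $X=\mathcal P_Q[M-\tilde L]+\tilde Z$ and $C=X-\mathcal T_{\lambda_S}[X]$.
3. Compute a leading singular triple $(\sigma,u,v)$ of $\mathcal P_Q[C]$.
4. Set $L^{k+1}=\tilde L+\alpha uv^\top$, where $\alpha=(\sigma-\lambda_L)_+$.
5. Set $Z^{k+1}=\tilde Z-\mathcal P_\perp[C]$ and $Y^{k+1}=Y^k-\mathcal P_\perp[C]/\gamma$.

The output is $L^k$ together with $S^k=\mathcal T_{\lambda_S}[\mathcal P_Q[M-L^k]+Z^k]$. Producing it takes $k$ rank-one SVDs, $2k$ applications of $\mathcal P_Q$, and $O(kmn)$ further operations.

**Theorem 5.1.** *On every instance of (1.2), for $k\ge1$,*
$$f(L^k,S^k)-f^\star\le\frac{2\|L^\star\|_*^2}{k+2}+\frac{2\|\mathcal P_\perp[S^\star]\|_F^2}{(k+1)^2}.$$

*Proof.* The function $\phi(X)=\min_S\{\frac12\|S-X\|_F^2+\lambda_S\|S\|_1\}$ is convex and has the 1-Lipschitz gradient $X-\mathcal T_{\lambda_S}[X]$. For $Z\in Q^\perp$, put $\Phi(L,Z)=\phi(\mathcal P_Q[M-L]+Z)$. By orthogonality, $\Phi$ also has a 1-Lipschitz gradient, and
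$$\Phi(L,Z)+\lambda_L\|L\|_*=\min_S\big\{f(L,S)+\tfrac12\|\mathcal P_\perp[S]-Z\|_F^2\big\}.$$
Let $F^k$ be this quantity at $(L^k,Z^k)$. Then $F^k\ge f(L^k,S^k)$. The same quantity equals $f^\star$ at $(L^\star,Z^\star)$, where $Z^\star=\mathcal P_\perp[S^\star]$.

Write $C_\perp=\mathcal P_\perp[C]$ and $t=\|L^\star\|_*$. The gradient of $\Phi$ at $(\tilde L,\tilde Z)$ is $(-\mathcal P_Q[C],C_\perp)$. Smoothness gives
$$F^{k+1}\le\Phi(\tilde L,\tilde Z)+(1-\gamma)\lambda_L\|L^k\|_*-\tfrac12\alpha^2-\tfrac12\|C_\perp\|_F^2.$$
Convexity and $\sigma\le\lambda_L+\alpha$ give
$$\Phi(\tilde L,\tilde Z)\le(1-\gamma)\Phi(L^k,Z^k)+\gamma\Phi(L^\star,Z^\star)+\gamma(\lambda_L+\alpha)t+\gamma\langle C_\perp,Y^k-Z^\star\rangle.$$
Combine the two inequalities and use $\gamma\alpha t-\alpha^2/2\le\gamma^2t^2/2$ to get
$$F^{k+1}-f^\star\le(1-\gamma)(F^k-f^\star)+\frac{\gamma^2}2\Big(t^2+\|Y^k-Z^\star\|_F^2-\|Y^{k+1}-Z^\star\|_F^2\Big).$$
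Multiply by $(k+2)^2$. The coefficient of $F^k-f^\star$ becomes $k(k+2)$, which vanishes at $k=0$ and is at most $(k+1)^2$. Summing gives
$$(k+1)^2(F^k-f^\star)\le2kt^2+2\|Z^\star\|_F^2,$$
and the bound follows. ∎

*Remark 4.* When individual entries are observed, $\mathcal P_\perp[S^\star]=0$. The bound then involves only $\|L^\star\|_*$.

### 5.2. Matching lower bounds

Call a method *row-respecting* if its inputs to $\mathcal P_Q$, and its output $S$, are supported on rows where $\mathcal P_Q[M]$ or an earlier output of $\mathcal P_Q$ is nonzero. Linear combinations, entrywise and singular value thresholding, and $\ell_1$ projection preserve this condition. So do both Frank-Wolfe oracles at nonzero inputs. In particular, Algorithm 1 is row-respecting.

The next theorem places the rank argument of [6] and the chain argument of [13] inside (1.2).

**Theorem 5.2.** *Let $t,R>0$ and let $k,q\ge1$ be integers.*

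1. *There is an instance with $\|L^\star\|_*=t$ and $S^\star=0$ on which every pair with $\operatorname{rank}L\le k$ has error at least $t^2/(8k)$.*
2. *There is an instance with $L^\star=0$ and $\|S^\star\|_F\le R$ on which every row-respecting method using at most $q$ applications of $\mathcal P_Q$ has error at least $R^2/(16(q+2)^2)$.*

*Proof.* Both parts use the inequality
$$\tfrac12(\delta-s)_+^2+\mu s\ge\tfrac12\delta^2\qquad(s\ge0,\ \mu\ge\delta\ge0).\tag{5.1}$$

For part 1, observe $M=(1+\frac t{2k})I_{2k}$ fully, with $\lambda_L=1$ and $\lambda_S=1+t$. Then $L^\star=\frac t{2k}I$, $S^\star=0$ and $G^\star=-I$. Rank at most $k$ forces $\|L-L^\star\|_F\ge\delta=t/(2\sqrt k)$. Apply (2.2) and (5.1) with $s=\|S\|_1$ and $\mu=t$.

For part 2, put $p=q+2$, $\beta=R/\sqrt p$, $\lambda_L=\beta$ and $\lambda_S=\beta/(16p^2)$. Work in $\mathbb R^p$ with $e_{p+1}=0$ and $b=\beta e_1/2$. In row $i\le p$, give the first entry the column $a_i=(e_i-e_{i+1})/2$. Give further entries dormant columns obtained by splitting $(e_i+e_{i+1})/2$. Row 1 also receives dormant columns obtained by splitting $e_1/\sqrt2$. The outer products sum to $I$.

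Let $M$ equal $\beta$ on each $a_i$ and zero elsewhere. Then $\mathcal A[M]=b$ and $f^\star\le f(0,M)=\beta^2/(16p)$.

The Gram matrix $H$ of the $a_i$ has $(H^{-1})_{ij}=4\min\{i,j\}$. Thus $\beta\mathbf 1-\lambda_SH^{-1}\mathbf 1$ has entries in $[3\beta/4,\beta]$. These coefficients give each $a_i$ correlation $\lambda_S$, so they solve the problem restricted to the $a_i$. Their residual has norm at most $\|b\|$, so the remaining optimality conditions hold with $L^\star=0$. Hence $\|S^\star\|_F\le R$.

The matrix $\mathcal P_Q[M]$ is supported on row 1, and each application of $\mathcal P_Q$ reaches at most one further row. The output $S$ therefore does not use $a_p$. Since $a_1,\dots,a_{p-1}$ are orthogonal to $\mathbf 1$, the distance from $b$ to their span is at least $\delta=\beta/(2\sqrt p)$.

The dormant entries and $L$ change the residual by at most $s=\|L\|_*+\lambda_S\|S\|_1/\|b\|$, while the penalties are at least $\|b\|s$. By (5.1), $f(L,S)\ge\beta^2/(8p)$. Subtracting the bound on $f^\star$ completes the proof. ∎

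With $q=2k$, these bounds match the two terms of Theorem 5.1 within factors $16$ and $128$. This optimality is in terms of $\|S^\star\|_F$. In terms of the $\ell_1$ radius, Ouyang [14] obtains $O(\tau_S^2/k^3)$ for quadratics over the $\ell_1$ ball by learning columns of the Hessian. The two results agree on our chain, where $\|S^\star\|_1^2$ is of order $pR^2$.

## 6. Discussion

A proximal step that lowers the objective preserves the Frank-Wolfe guarantee. Our examples show that the combined method can nevertheless lose the proximal guarantee, and can be much slower than either component. For FW-P and FW-T as stated in [1], the bounds (1.3) have the correct worst-case order. FW-T is repaired by adding the origin to its line search, and Algorithm 1 attains the best order in the class of Section 5.

Two questions remain. First, for bounded solution and sublevel-set radii, how many iterations can FW-T need to reach a fixed accuracy? With $U=\max\{U_L^0,U_S^0\}$, the Hadamard example gives $\Omega(U)$ and (1.3) gives $O(U^2)$. Second, the instances in Theorems 3.1 and 4.2 are designed for a given horizon. For random measurements we have only the weaker obstruction of Proposition 3.2, and we do not know whether it is sharp.
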